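\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{\textsc{Tight Stochastic Normalizing Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic normalizing flow evaluates the density of a stochastic differential equation (SDE) conditionally on one Brownian path. This can be far from the likelihood, and training must settle for a lower bound. We show that the loss can be removed without changing the model. For smooth SDEs with at least three Brownian motions and a diffusion coefficient of rank at least two, a state-dependent rotation of the noise makes both the variational gap and the relative variance of the single-path estimator arbitrarily small, uniformly in space. Neither threshold can be lowered. If the noise satisfies H\"ormander's condition with bounded step, or its coefficient is a $\tanh$ network, then finitely many additional Brownian motions make the estimator exact, even after Wong--Zakai approximation. The proofs use convex integration and an analogue of Nash's embedding theorem for degenerate diffusions.
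\end{abstract}

\section{Introduction}

\emph{Continuous normalizing flows} \citep{chen2018,grathwohl2019} are generative models obtained by transporting a simple distribution along an ordinary differential equation (ODE). Their appeal is that one backward solve returns the exact log-likelihood of a data point.

\emph{Stochastic normalizing flows} \citep{hodgkinson2020} carry this computation over to SDEs. Once the Brownian path $B$ is frozen, the SDE can be treated as an ODE, and the backward solve returns a conditional density $p_T(x\mid B)$. What is lost is exactness. The likelihood $p_T(x)=\E\,p_T(x\mid B)$ must be estimated by Monte Carlo, with a relative variance that is exponential in the dimension even for the Ornstein--Uhlenbeck process. Training therefore uses the lower bound $\E\log p_T(x\mid B)$. Its gap acts as a penalty on noise, and \citet{hodgkinson2020} report that a trainable diffusion coefficient tends to collapse to zero.

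Two remedies are in common use. The first reweights the Brownian path by Girsanov's theorem, using an auxiliary inference SDE \citep{tzen2019,li2020}. \citet{huang2021} showed that the resulting bound is tight exactly when the auxiliary drift is given by the score. The second replaces the SDE by its probability flow ODE \citep{song2021}, which has the same marginals but is a different process. Neither tells us whether the flow that generates a diffusion can also evaluate its likelihood, as it does for an ODE.

On the other hand, the law of an SDE depends on its diffusion coefficient $\sigma$ only through $\sigma\sigma^\top$, while its flow depends on $\sigma$ itself. This freedom was studied systematically by \citet{elworthy1999}. As is known from work on the entropy of stochastic flows \citep{baxendale1989}, the fluctuations of the conditional density are governed by the divergences $f_k$ of the noise fields $V_k$ with respect to the marginal law. For diffusions of constant rank at least two, \citet[\S2.1]{elworthy1999} show that the generator can be written as a sum of squares with no drift, using additional noises. This can be used to cancel the combination $\sum_k f_kV_k$, but not the individual $f_k$. Cancelling all of them is a nonlinear problem, which contains the search for divergence-free orthonormal frames \citep{datri1968}. On closed orientable three-manifolds, \citet{gromov1986} found divergence-free frames, \citet{lin2024} found ones that are orthonormal up to a common factor, and \citet{bryant2010} asked when they can be orthonormal. These results concern nondegenerate noise, and the two existence theorems do not prescribe $\sigma\sigma^\top$.

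\subsection*{Contributions}
We show that the variational gap of a stochastic normalizing flow comes from the way in which the SDE is written, and can be removed without altering the law of its solution. Under the regularity assumptions of \S\ref{sec:snf}, and for $\sigma$ of rank at least two, we prove the following.
\begin{enumerate}
\item If there are at least three Brownian motions, a smooth rotation of \emph{the same} Brownian motions makes the gap and the relative variance as small as we please, at all points simultaneously (Theorem \ref{thm:main}). No ellipticity, constant rank or bracket condition is needed.
\item If the brackets of the noise fields are finitely generated, then with finitely many additional Brownian motions we have $p_T(x\mid B)=p_T(x)$ \emph{exactly}, and every Wong--Zakai approximation has the exact marginals (Theorem \ref{thm:exact} and Corollary \ref{cor:exact}).
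\item The first statement fails for two Brownian motions and for rank one. The second fails for general smooth $\sigma$, however many Brownian motions are added.
\end{enumerate}
The rotations depend on the marginals of the model. Our results therefore identify the best that the training objective can achieve; they do not assert that likelihoods can be computed efficiently.

Background material is collected in \S\ref{sec:review}, and both theorems are proved in \S\ref{sec:tight}. In \S\ref{sec:examples} we give a closed-form rotation for additive noise, which turns the gap in variational inference into a score matching loss, together with the counterexamples.

\section{Background Review}\label{sec:review}

\subsection{Stochastic Normalizing Flows}\label{sec:snf}
Consider the It\^o SDE
\begin{equation}\label{eq:sde}
\dd Z_t=\mu(t,Z_t)\,\dd t+\sigma(t,Z_t)\,\dd B_t,\qquad Z_0\sim p_0,\qquad 0\le t\le T,
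\end{equation}
where $Z_0$ is independent of $B$. The coefficients $\mu\in\R^d$ and $\sigma\in\R^{d\times m}$ are smooth on $M=\mathbb I\times\R^d$, for an open interval $\mathbb I\supset[0,T]$. Throughout, we assume that $\sigma$, $\nabla\mu$ and all their spatial derivatives are bounded, and that $p_0$ is a positive Schwartz function, such as a Gaussian density. We write $a=\sigma\sigma^\top$.

Let $V=\sigma$ for now, with columns $V_k$, and let $V_0=\mu-\frac12\sum_{k\geq1}(V_k\cdot\nabla)V_k$ be the Stratonovich drift. With $W_r=B_{T-r}-B_T$, the backward solve from a point $x$ is
\begin{equation}\label{eq:back}
\dd Y_r=-V_0\,\dd r+V\circ\dd W_r,\qquad Y_0=x.
\end{equation}
Coefficients of backward equations are always evaluated at time $T-r$. The output of the solve is
\begin{equation}\label{eq:cond}
p_T(x\mid B)=p_0(Y_T)\exp\Big(-\int_0^T\nabla\cdot V_0\,\dd r+\sum_{k\geq1}\int_0^T\nabla\cdot V_k\circ\dd W^k_r\Big).
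\end{equation}
Under our assumptions, \eqref{eq:sde} generates a flow of diffeomorphisms whose inverse is given by \eqref{eq:back}, and the derivatives of both have moments of all orders, uniformly in the starting point \citep[Chapter 4]{kunita1990}. Consequently, $Z_t$ has the density $p_t(x)=\E\,p_t(x\mid B)$, which is a positive smooth solution of the Fokker--Planck equation. Moreover, $\|\nabla p_t\|_{L^1}$, $\|\nabla p_t\|_{L^\infty}$ and the moments of $Z_t$ are bounded on $[0,T]$. We extend $p$ to a positive smooth function on $M$.

Set $\rho(x)=p_T(x\mid B)/p_T(x)$. The cost of conditioning on a single path is measured by
\[
\Var\rho(x),\qquad \Delta(x)=-\E\log\rho(x),\qquad \cI=\E\log\rho(Z_T).
\]
The first is the relative variance of the density estimator. The second is the gap between $\log p_T(x)$ and the bound $\E\log p_T(x\mid B)$ used for maximum likelihood. The third is the mutual information between $Z_T$ and $B$. It is the gap in variational inference (VI), since for a target density $\pi$ the loss $\E[\log p_T(Z_T\mid B)-\log\pi(Z_T)]$ equals $D_{\mathrm{KL}}(p_T\|\pi)+\cI$.

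\subsection{Realizations of a Diffusion}
Let $Q:M\to\R^{m\times N}$ be smooth with $QQ^\top=I$, and replace $\sigma$ in \eqref{eq:sde} by $V=\sigma Q$, with $B$ now of dimension $N$. Since $\int Q\,\dd B$ is a Brownian motion, the law of the process $Z$ is unchanged. We call $V$ a \emph{realization} of \eqref{eq:sde}, and we call $Q$ a \emph{rotation} if $N=m$ and $Q\in SO(m)$.

Each realization has its own $\rho$, $\Delta$ and $\cI$, defined through \eqref{eq:back} and \eqref{eq:cond}. The derivatives of $Q$ need not be bounded, so we set $p_T(x\mid B)=0$ if $Y$ explodes. This will have probability zero for the realizations in Theorem \ref{thm:main} and Corollary \ref{cor:exact}.

\subsection{Nash's Implicit Function Theorem}
For the exact construction only, we need the implicit function theorem of \citet{nash1956} in the following form. The manifold is not required to be compact.

\begin{theorem}[{\citet[\S2.3.2]{gromov1986}}]\label{thm:ift}
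Let $\mathcal D$ be a smooth nonlinear differential operator between sections of vector bundles. Let $\mathcal A$ be the set of smooth sections whose $k$-jets lie in a given open subset of the jet bundle. Suppose that the linearization of $\mathcal D$ at each $g\in\mathcal A$ has a right inverse which is a linear differential operator of fixed order, with coefficients that are smooth functions of the $k$-jet of $g$. Then $\mathcal D(\mathcal A)$ is open in the fine (Whitney) $C^\infty$ topology.
\end{theorem}

\section{Tight Stochastic Normalizing Flows}\label{sec:tight}

Vector fields act on functions as derivations, and we write $\dv_pF=p^{-1}\nabla\cdot(pF)$. For a matrix field $X$ with columns $X_j$, we let $\dv_pX$ be the row vector with entries $\dv_pX_j$. Points of $M$ are denoted by $z=(t,x)$, and $\TT=\R/\mathbb Z$. The argument has the following steps.
\begin{enumerate}[label=(\roman*)]
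\item Bound the gap of a realization $V$ by a functional of $\dv_pV$ (\S\ref{sec:gap}).
\item Show that contracting the noise in a plane can be imitated by rotating it, at almost no cost in this functional (\S\ref{sec:corr}).
\item Contract $\sigma$ until its divergence is negligible, and then exchange the contractions for rotations one at a time (\S\ref{sec:main}).
\end{enumerate}
The exact construction is given in \S\ref{sec:exact}.

\subsection{The gap as a divergence}\label{sec:gap}
Fix a realization $V$ and let $f=\dv_pV$. Consider the time-reversed diffusion \citep{haussmann1986}
\begin{equation}\label{eq:rev}
\dd\bar Y_r=\big(-\mu+p^{-1}\nabla\cdot(pa)\big)\,\dd r+V\,\dd\bar W_r,\qquad \bar Y_0=x,
\end{equation}
with expectation $\E_x$, and put
\[
L=\int_0^Tf(T-r,\bar Y_r)\,\dd\bar W_r,\qquad A=\int_0^T|f(T-r,\bar Y_r)|^2\,\dd r.
\]
The next lemma is a version of computations in \citet{baxendale1989} and \citet{huang2021}. We prove it because our coefficients may have unbounded derivatives.

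\begin{lemma}\label{lem:girsanov}
The process $\bar Y$ does not explode, and its law does not depend on the realization. When started from $p_T$, it has the law of $(Z_{T-r})_{r\le T}$. The function \eqref{eq:cond} is a conditional density of $Z_T$ given $B$, and for every $x$ and every Borel function $g\ge0$,
\begin{equation}\label{eq:tilt}
\E[\rho(x)g(\rho(x));\,\rho(x)>0]=\E_x\,g(e^{L+A/2}).
\end{equation}
In particular, $\E\rho(x)=1$. Furthermore,
\begin{equation}\label{eq:info}
\cI=\frac12\int_0^T\!\!\int|f|^2\,p_t\,\dd x\,\dd t.
\end{equation}
\end{lemma}

\begin{proof}
The Fokker--Planck equation can be written as
\begin{equation}\label{eq:fp}
\partial_t\log p+\dv_pV_0=\tfrac12\sum_{k\geq1}(V_kf_k+f_k^2).
\end{equation}
Define $\rho_r$ in the same way as $\rho=\rho(x)$, but stop the integrals in \eqref{eq:cond} at $r$ and replace $p_0(Y_T)$ by $p_{T-r}(Y_r)$. By \eqref{eq:fp},
\[
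\dd\log\rho_r=-(\partial_t\log p+\dv_pV_0)\,\dd r+f\circ\dd W_r=f\,\dd W_r-\tfrac12|f|^2\,\dd r.
\]
The It\^o drift of $Y$ is $-\mu+\sum_k(V_k\cdot\nabla)V_k$, and adding $\sum_kf_kV_k$ to it gives the drift in \eqref{eq:rev}. Apply Girsanov's theorem up to the exit time $\tau_n$ from the ball of radius $n$, restrict to $\{\tau_n>T\}$, and let $n\to\infty$. For every functional $G\ge0$, this gives
\begin{equation}\label{eq:tilt2}
\E[\rho\,G(Y,\rho);\,\rho>0]=\E_x[G(\bar Y,e^{L+A/2});\ \bar Y\text{ does not explode}].
\end{equation}
The law of $\bar Y$ up to explosion depends only on its generator, and hence not on $Q$. For $Q=I$ and $G=1$, the left side of \eqref{eq:tilt2} is one. Thus $\bar Y$ does not explode, and \eqref{eq:tilt} follows.

Next, cut off $V_0,\dots,V_N$ outside a large ball. The resulting equation has a global flow of diffeomorphisms, so we may change variables from $Z_0$ to $Z_T$ for paths that remain in the ball. Since $Z$ does not explode, enlarging the ball yields
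\[
\E\,G(Z_{T-\cdot},B)=\int\E[p_T(x\mid B)\,G(Y,B)]\,\dd x.
\]
This identifies the conditional density. Together with \eqref{eq:tilt2}, it also identifies the law of $Z_{T-\cdot}$.

Finally, since $\E\rho=1$, the nonnegative martingale $(\rho_{T\wedge\tau_n})_n$ converges to $\rho$ almost surely and in $L^1$. Jensen's inequality and Fatou's lemma give $\E[\rho\log\rho]=\lim_n\E[\rho_{T\wedge\tau_n}\log\rho_{T\wedge\tau_n}]$, and by Girsanov's theorem this limit is $\frac12\E_xA$. Integrating against $p_T$ proves \eqref{eq:info}.
\end{proof}

For example, if $\dd Z_t=-\frac12Z_t\,\dd t+\dd B_t$ and $p_0$ is standard normal, then $\cI=dT/2$. By Jensen's inequality, $\int\E[\rho(x)^2]\,p_T(x)\,\dd x\ge e^{dT/2}$.

For \emph{any} smooth matrix field $X$ on $M$ with $d$ rows, define
\[
\cE(X)=\sup_{x\in\R^d}\frac1T\int_0^T\E_x\Psi\big(\dv_pX(T-r,\bar Y_r)\big)\,\dd r,\qquad\Psi(v)=e^{6T|v|^2}-1.
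\]
The law of $\bar Y$ here is fixed by the model \eqref{eq:sde}, and does not depend on $X$.

\begin{lemma}\label{lem:bound}
For every realization $V$ and every $x$, each of $\Var\rho(x)$, $\Delta(x)$ and $\cI$ is at most $\cE(V)$.
\end{lemma}

\begin{proof}
We may assume that $\cE(V)<\infty$. Jensen's inequality in time gives $\E_xe^{6A}\le1+\cE(V)$. By \eqref{eq:tilt} and Novikov's criterion, $\mathbb P(\rho(x)>0)=\E_xe^{-L-A/2}=1$. For $c\in\R$ we have $\E_xe^{2cL-2c^2A}\le1$, so the Cauchy--Schwarz inequality gives
\[
\E\rho(x)^{1+c}=\E_xe^{c(L+A/2)}\le\big(\E_xe^{(2c^2+c)A}\big)^{1/2}.
\]
Taking $c=1$ and $c=-2$ bounds both $\E\rho^2$ and $\E\rho^{-1}$ by $1+\cE(V)$. To conclude, use $-\log\rho\le\rho^{-1}-1$ and $\rho\log\rho\le\rho^2-\rho$.
\end{proof}

\subsection{Exchanging contractions for rotations}\label{sec:corr}
A contraction of a plane is an average of rotations of that plane. Following the corrugation method of \citet{nash1954} and \citet{kuiper1955}, we shall run through these rotations rapidly. The difficulty is that the divergence must converge strongly, and not just on average. One component of the error cannot be cancelled by a small correction, so we choose the loop of rotations to spend most of its time at two angles where this component vanishes. The construction of the loop adapts the usual reparameterization argument of convex integration \citep[\S2.4]{gromov1986}.

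\begin{lemma}\label{lem:loop}
Let $U\subset M$ be open, let $b\in C_c^\infty(U)$ satisfy $0\le b<1$, and put $s=1-b^2$. Let $\nu:U\to\mathbb C$ be continuous and let $\eta>0$. There is a smooth function $\theta:U\times\TT\to\R$, vanishing wherever $b$ does, such that at every point of $U$,
\[
\int_\TT e^{\ii\theta}\,\dd y=s,\qquad\int_\TT\big[\re\big(\bar\nu(e^{\ii\theta}-s)\big)\big]^2\,\dd y<\eta.
\]
\end{lemma}

\begin{proof}
The integral $\int_\TT e^{\ii\alpha\sin2\pi u}\,\dd u=1-\alpha^2/4+\cdots$ is a real, even, analytic function of $\alpha$. Hence, for small $b$, it equals $1-b^2$ at a smooth value $\alpha(b)=2b+O(b^3)$. Choose $\delta>0$ so small that $0<\alpha<\pi$ on $(0,\delta]$ and $2\delta^2|\nu|^2<\eta$ on $\supp b$. Increase $\alpha$ smoothly on $[\delta/2,\delta]$, keeping $\alpha\le\pi$, so that it extends by $\alpha=\pi$ for $b\ge\delta$. Set $\gamma(z,u)=\exp(\ii\alpha(b(z))\sin2\pi u)$.

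It suffices to find a smooth family of positive probability densities $q(z,\cdot)$ on $\TT$ with
\begin{equation}\label{eq:density}
\int_\TT\gamma q\,\dd u=s,\qquad\int_\TT\big[\re\big(\bar\nu(\gamma-s)\big)\big]^2q\,\dd u<\eta.
\end{equation}
Indeed, $y=\int_0^uq(z,\cdot)$ is then a smooth family of diffeomorphisms of $\TT$, and $\theta=\alpha(b)\sin2\pi u(z,y)$ has the required properties. Both conditions in \eqref{eq:density} are convex in $q$. By a partition of unity, it is enough to satisfy them near a given point $z_0$. Where $b\le\delta$, the second follows from the first, because $\int|\gamma-s|^2q\,\dd u=1-s^2\le2b^2$.

If $b(z_0)=0$, take $q=1$. Otherwise $\cos\alpha<s<1$ at $z_0$, so $s(z_0)$ is interior to the convex hull of the arc $\gamma(z_0,\TT)$. The means of $\gamma(z_0,\cdot)$ under smooth positive densities form a dense convex subset of this hull. We can therefore choose three such densities $q_1,q_2,q_3$ whose means span a triangle with $s(z_0)$ in its interior. If $b(z_0)<\delta$, take $q=\sum_lc_l(z)q_l$, where the $c_l(z)$ are the barycentric coordinates of $s(z)$ with respect to the three means at $z$. These are smooth and positive near $z_0$.

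If $b(z_0)\ge\delta$, the arc is the whole circle. At $z_0$, choose a chord through $s$ on which $\re(\bar\nu(\,\cdot-s))$ vanishes. Its endpoints give a two-point probability measure on $\TT$ for which the integrals in \eqref{eq:density} equal $s$ and $0$. Fix $\tau\in(0,1)$ with $4\tau|\nu(z_0)|^2<\eta/2$, let $q_0$ be a smooth density approximating the two-point measure, and take
\[
q=(1-\tau)q_0+\tau\sum_lc_l(z)q_l,\qquad\sum_lc_l=1.
\]
The first condition in \eqref{eq:density} determines the $c_l$ smoothly. If the approximation is close enough, they are positive and the second condition holds at $z_0$, and hence near $z_0$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $X:M\to\R^{d\times m}$ be smooth, let $U$ and $b$ be as in Lemma \ref{lem:loop}, and let $\xi\in\R^d$ be such that $\zeta=X^\top\xi$ does not vanish on $U$. Let $e_1,e_2:U\to\R^m$ be smooth, orthonormal and orthogonal to $\zeta$, and put
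\[
D=I-b^2(e_1e_1^\top+e_2e_2^\top).
\]
For every rotation $Q$ and every $\varepsilon>0$, there is a rotation $Q'$, equal to $Q$ outside $\supp b$, such that $\cE(XQ')\le\cE(XDQ)+\varepsilon$.
\end{lemma}

\begin{proof}
Replacing $X$ by $XQ$ and $e_l$ by $Q^\top e_l$, we may assume that $Q=I$. Let $\Pi=e_1e_1^\top+e_2e_2^\top$ and $J=e_2e_1^\top-e_1e_2^\top$. Apply Lemma \ref{lem:loop} with $\eta\in(0,1)$ and
\[
\nu=\sum_{j,k}(\Pi_{jk}+\ii J_{jk})\,X_j\zeta_k,
\]
and set $R(z,y)=e^{\theta J}$. Then $R-D=(\cos\theta-s)\Pi+\sin\theta\,J$ has mean zero in $y$. So does the row vector $g=\dv_p(X(R-D))$, where the divergence is taken with $y$ frozen. Since $(R-D)\zeta=0$, the product rule gives
\begin{equation}\label{eq:key}
0=\dv_p\big(X(R-D)\zeta\big)=g\zeta+\re\big(\bar\nu(e^{\ii\theta}-s)\big).
\end{equation}
Write $g=g^\parallel+g^\perp$, where $g^\parallel=(g\zeta)\zeta^\top/|\zeta|^2$. By \eqref{eq:key}, $g^\parallel$ contains no derivatives of $\theta$, and it is controlled by Lemma \ref{lem:loop}.

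To remove $g^\perp$, let $w(z,y)=\int_0^yg^\perp(z,y')\,\dd y'$. This is periodic in $y$ and satisfies $w\zeta=0$. The matrix $\Xi=(w^\top\zeta^\top-\zeta w)/|\zeta|^2$ is skew-symmetric, with $\zeta^\top\Xi=-w$. For large $\lambda$ and $\Lambda$, define
\[
Q'(z)=\big(Re^{\Xi/\lambda}\big)(z,\ \lambda\,\xi\cdot x+\Lambda t).
\]
This is a rotation, equal to $I$ outside $\supp b$. Because $\zeta^\top R=\zeta^\top$, differentiation of the phase contributes $\lambda\,\partial_y(\zeta^\top e^{\Xi/\lambda})=-g^\perp+O(\lambda^{-1})$ to $\dv_p(XQ')$. Differentiation at frozen $y$ contributes $\dv_p(XD)+g+O(\lambda^{-1})$. Therefore
\[
\dv_p(XQ')=\dv_p(XD)+E(z,\lambda\,\xi\cdot x+\Lambda t),\qquad E=g^\parallel+O(\lambda^{-1}),
\]
where $E$ is smooth, supported in $\supp b\times\TT$, and independent of $\Lambda$. By \eqref{eq:key}, we can fix $\lambda$ so large that $|E|\le c$ and $\int_\TT|E|^2\,\dd y\le c\eta$ everywhere, with $c$ independent of $\eta$.

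It remains to average over the phase. Expand
\[
\Psi\big(\dv_p(XD)+E(z,\lambda\,\xi\cdot x+y)\big)-\Psi\big(\dv_p(XD)\big)=\sum_{k\in\mathbb Z}G_k(z)e^{2\pi\ii ky}.
\]
Here $G_k\in C_c^\infty(M)$ and $\sum_k\|G_k\|_\infty<\infty$. Since $\Psi$ is locally Lipschitz, $\|G_0\|_\infty\le c'\sqrt\eta$, with $c'$ independent of $\eta$. Thus
\[
\cE(XQ')\le\cE(XD)+c'\sqrt\eta+\sum_{k\ne0}\sup_x\Big|\frac1T\int_0^Te^{2\pi\ii k\Lambda(T-r)}\,\E_xG_k(T-r,\bar Y_r)\,\dd r\Big|.
\]
By Dynkin's formula, $r\mapsto\E_xG_k(T-r,\bar Y_r)$ is bounded and Lipschitz, uniformly in $x$. Integration by parts shows that each term of the sum tends to zero as $\Lambda\to\infty$, and by dominated convergence so does the sum. Choosing $\eta$, then $\lambda$, then $\Lambda$ completes the proof.
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that $m\ge3$ and that $\sigma$ has rank at least two at every point. For every $\varepsilon>0$, there is a smooth map $Q:M\to SO(m)$ such that the realization $\sigma Q$ satisfies $\cI\le\varepsilon$ and, for every $x\in\R^d$,
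\[
0\le\log p_T(x)-\E\log p_T(x\mid B)\le\varepsilon,\qquad\E\Big|\frac{p_T(x\mid B)}{p_T(x)}-1\Big|^2\le\varepsilon.
\]
\end{theorem}

In particular, for any dataset, the supremum of the training objective over rotations is the true log-likelihood. If $m=2$, the theorem applies after a zero column is appended to $\sigma$.

To organize the contractions, we use the cofactor matrix $\cof h=(\det h)h^{-1}$ of a positive definite matrix $h$. We shall see that a rank-one change in $h$ rescales $\cof h$ along a hyperplane, which is the kind of change that Lemma \ref{lem:exchange} can handle. Also, $\cof h$ is small as soon as $h\le I$ has \emph{two} small eigenvalues. This is where the rank assumption enters.

\begin{lemma}\label{lem:start}
Under the hypotheses of Theorem \ref{thm:main}, for every $\varepsilon>0$ there are smooth positive definite fields $h:M\to\R^{m\times m}$ and $\Gamma:M\to\R^{d\times d}$ such that
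\[
h+\sigma^\top\Gamma\sigma=I,\qquad|\dv_p(\sigma\cof h^{1/2})|\le\varepsilon\quad\text{on }M.
\]
\end{lemma}

\begin{proof}
Let $\tau>0$ be a smooth function that is smaller than the second largest eigenvalue of $\sigma^\top\sigma$. Let $\omega:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\omega(0)=1$, $\omega'(0)<0$, and $\omega=0$ on $[1,\infty)$. Then $K=\omega(\sigma^\top\sigma/\tau)$ is a smooth matrix field with $0\le K\le I$ and $\dim\ker K\ge2$. For a smooth function $\kappa:M\to(0,1)$ to be chosen, put
\[
h=\kappa^2I+(1-\kappa^2)K^2,\qquad\Gamma=\frac{1-\kappa^2}{\tau}\,\psi\Big(\frac{\sigma\sigma^\top}{\tau}\Big),\qquad\psi(u)=\frac{1-\omega(u)^2}{u}.
\]
The function $\psi$ is smooth and positive on $[0,\infty)$, and $h+\sigma^\top\Gamma\sigma=I$.

Let $S=h^{1/2}$ and $C=\cof S$. At a given point, work in a fixed orthonormal eigenbasis of $K$, with eigenvalues $k_i$ and $k_1=k_2=0$. The eigenvalues of $S$ satisfy $\max(\kappa,k_i)\le s_i\le1$ and $s_1=s_2=\kappa$, so $\|C\|\le\kappa$. For any partial derivative $\partial$, differentiating $S^2=h$ gives
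\[
(s_i+s_j)(\partial S)_{ij}=2\kappa\,\partial\kappa\,(1-k_i^2)\delta_{ij}+(1-\kappa^2)(k_i+k_j)(\partial K)_{ij}.
\]
Hence $|(\partial S)_{ij}|\le|\partial\kappa|+\|\partial K\|$ in general, and $|(\partial S)_{ij}|\le|\partial\kappa|$ if $i,j\le2$. For $i\ne j$, let $\pi_{ij}=\prod_{l\ne i,j}s_l$. Then
\[
(\partial C)_{ij}=-\pi_{ij}(\partial S)_{ij}\quad(i\ne j),\qquad(\partial C)_{jj}=\sum_{i\ne j}\pi_{ij}(\partial S)_{ii}.
\]
We have $\pi_{12}\le1$, and $\pi_{ij}\le\kappa$ for every other pair $\{i,j\}$. It follows that $\|\partial C\|\le c_m(|\partial\kappa|+\kappa\|\partial K\|)$. Therefore $|\dv_p(\sigma C)|\le\Phi\cdot(\kappa+|\nabla\kappa|)$, for a continuous function $\Phi$ that does not depend on $\kappa$. Take $\kappa=\sum_ic_i\chi_i$, where $(\chi_i)$ is a locally finite partition of unity with compact supports, and the constants $c_i>0$ are sufficiently small.
\end{proof}

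\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:bound}, it suffices to find a rotation with $\cE(\sigma Q)\le\varepsilon$. Choose $h$ and $\Gamma$ by Lemma \ref{lem:start}, so that $C_0=\cof h^{1/2}$ satisfies $\cE(\sigma C_0)\le\varepsilon/2$.

We first decompose $\Gamma$ as in \citet{nash1954}. At any point, $\Gamma$ is a combination, with positive coefficients, of rank-one matrices $\xi\xi^\top$ that form a basis of the symmetric matrices. To see this, take any such basis and apply a congruence that maps its sum to $\Gamma$. After perturbing the vectors $\xi$, we may also assume that $\sigma^\top\xi\ne0$ for each of them. These properties persist on a small ball. A partition of unity of the form $\sum\chi^2=1$, with $\chi\ge0$, now gives
\[
\Gamma=\sum_{j\ge1}\beta_j^2\,\xi_j\xi_j^\top.
\]
Here $0\le\beta_j\in C_c^\infty(U_j)$, the supports are locally finite, and $U_j$ is a ball on which $v_j=\sigma^\top\xi_j$ does not vanish. Let $h_j=h+\sum_{i\le j}\beta_i^2v_iv_i^\top$. On each compact set, $h_j=I$ for all large $j$.

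We construct smooth matrix fields $C_j$, with $C_j=C_{j-1}$ outside $\supp\beta_j$, such that
\begin{equation}\label{eq:induct}
C_jC_j^\top=\cof h_j,\qquad\det C_j>0,\qquad\cE(\sigma C_j)\le\cE(\sigma C_{j-1})+2^{-j-1}\varepsilon.
\end{equation}
The first two properties hold for $C_0$. Suppose that $C=C_{j-1}$ has been constructed. On $U_j$, let $\zeta=C^\top v_j\ne0$, let $\Pi$ be the orthogonal projection onto $\zeta^\perp$, and let $k=1+\beta_j^2v_j^\top h_{j-1}^{-1}v_j$. We have $\det h_j=k\det h_{j-1}$, and the Sherman--Morrison formula gives
\[
\cof h_j=k\,CC^\top-(k-1)\frac{C\zeta\zeta^\top C^\top}{|\zeta|^2}=C\big(I+(k-1)\Pi\big)C^\top.
\]
Put $D=I-(1-k^{-1/2})\Pi$, extended by $I$ outside $U_j$. Then $\tilde C=CD^{-1}$ satisfies $\tilde C\tilde C^\top=\cof h_j$ and $\det\tilde C>0$.

Since $U_j$ is a ball, $\zeta^\perp$ has a smooth orthonormal frame $e_1,\dots,e_{m-1}$ on it. Set $e_m=e_1$. As $m\ge3$, consecutive vectors in this list are orthogonal, and
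\[
D=D_1\cdots D_{m-1},\qquad D_l=I-b^2(e_le_l^\top+e_{l+1}e_{l+1}^\top),\qquad b=(1-k^{-1/4})^{1/2}.
\]
The function $b$ is smooth, being $\beta_j$ times a smooth positive function. Let $X^l=\sigma\tilde CD_1\cdots D_l$, so that $X^0=\sigma\tilde C$ and $X^{m-1}=\sigma C$. Every $D_l$ fixes $\zeta$, so $(X^l)^\top\xi_j=\zeta$ for all $l$. Starting from $Q_{m-1}=I$, Lemma \ref{lem:exchange} provides rotations $Q_{m-2},\dots,Q_0$, equal to $I$ outside $\supp\beta_j$, with
\[
\cE(X^{l-1}Q_{l-1})\le\cE(X^lQ_l)+2^{-j-1}\varepsilon/m.
\]
Then $C_j=\tilde CQ_0$ satisfies \eqref{eq:induct}.

The sequence $C_j$ is eventually constant on each compact set, so it has a smooth limit $Q$. This limit satisfies $QQ^\top=\cof I=I$ and $\det Q>0$. Applying Fatou's lemma for each starting point $x$, we obtain $\cE(\sigma Q)\le\liminf_j\cE(\sigma C_j)\le\varepsilon$.
\end{proof}

\subsection{Exact stochastic normalizing flows}\label{sec:exact}
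By Lemma \ref{lem:girsanov}, a realization has no gap at all precisely when $\dv_pV=0$ on $[0,T]\times\R^d$. If $a$ is positive definite and $d\ge2$, such realizations can be obtained from the embedding theorem of \citet{nash1956}. Indeed, let $u$ be an isometric embedding of the metric whose cofactor matrix is $p^2a$. The closed forms $\dd u^{i_1}\wedge\dots\wedge\dd u^{i_{d-1}}$ correspond to divergence-free fields $pV_k$, and $VV^\top=a$ by the Cauchy--Binet formula. For degenerate noise there is no such metric, and the $V_k$ must lie in a family of subspaces that may be nonintegrable and of varying dimension.

Say that vector fields $X_1,\dots,X_m$ have \emph{type $\ell$} if every bracket $[X_{j_1},[X_{j_2},\dots,X_{j_{\ell+1}}]]$ of length $\ell+1$ is a combination, with smooth coefficients, of such brackets of length at most $\ell$. The columns of $\sigma$ have finite type in each of the following cases.
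\begin{enumerate}[label=\Roman*.]
\item The matrix $\sigma$ is constant, as in overdamped and underdamped Langevin dynamics.
\item The brackets of length at most $\ell$ span $\R^d$ everywhere (H\"ormander's condition on the noise).
\item The matrix $\sigma$ is the output of a feedforward network with $\tanh$ or sigmoid activations.
\end{enumerate}
In the last case, the inputs and hidden units generate an algebra that is closed under differentiation, and so contains the components of all brackets. By Hilbert's basis theorem, the increasing sequence of modules generated by the brackets of length at most $\ell$ stabilizes.

In the next theorem and lemma, $M$ is any smooth $n$-manifold without boundary, and $\dv$ is the divergence with respect to any smooth positive density. For $u:M\to\R^m$, we write $Xu=\sum_ju_jX_j$.

\begin{theorem}\label{thm:exact}
Let $X_1,\dots,X_m$ be smooth vector fields of type $\ell$ on $M$, whose span has dimension at least two at every point. There are an integer $N=N(n,m,\ell)$ and a smooth map $Q:M\to\R^{m\times N}$ with $QQ^\top=I$, such that every column $V_k$ of $XQ$ is divergence-free. In particular, the sub-Laplacian $-\sum_jX_j^*X_j$ equals $\sum_kV_k^2$.
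\end{theorem}

The key step is to construct localized oscillating solutions of $\dv(Xu)=0$ whose expansion in the frequency \emph{terminates}.

\begin{lemma}\label{lem:wave}
Let $X_1,\dots,X_m$ have type $\ell$. Let $\phi$ be a smooth real function on an open set $U$, on which $\zeta=(X_j\phi)_{j\le m}$ does not vanish. Let $b:M\to\R^m$ be smooth, supported in $U$, and orthogonal to $\zeta$. There are real linear differential operators $\Theta_1,\dots,\Theta_\ell$ of order at most $2\ell$, with coefficients supported in $\supp b$, such that
\[
P_\lambda g=e^{\lambda\phi}\Big(gb+\sum_{k=1}^\ell\lambda^{-k}\Theta_kg\Big)
\]
satisfies $\dv(XP_\lambda g)=0$ for every $g\in C^\infty(M)$ and every $\lambda\in\mathbb C\setminus\{0\}$.
\end{lemma}

\begin{proof}
For vector fields $H$ and $F$, the identity $\dv[H,F]=H\dv F-F\dv H$ shows that
\begin{equation}\label{eq:curl}
\dv\big([H,F]+(\dv H)F-(\dv F)H\big)=0.
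\end{equation}
Taking $H=X_j$ and replacing $F$ by $gF$ gives
\[
\dv(g[X_j,F])=\dv\big(\dv(gF)\,X_j-\dv(gX_j)\,F\big).
\]
By induction, for each bracket $F$ of length $k$ there is a differential operator $K_F$, of order at most $k-1$, with $\dv(gF)=\dv(XK_Fg)$ for all $g$.

On $U$, let $H=X\zeta/|\zeta|^2$, so that $H\phi=1$. Define $F_0=gXb$ and $F_{k+1}=-[H,F_k]-(\dv H)F_k$. Since $F_0\phi=0$, we have $F_k\phi=0$ for all $k$. Applying \eqref{eq:curl} with $F=e^{\lambda\phi}F_k$ shows that $e^{\lambda\phi}(\lambda F_k-F_{k+1}-(\dv F_k)H)$ is divergence-free. Multiply by $\lambda^{-k-1}$ and sum over $0\le k<\ell$. The sum telescopes, and
\begin{equation}\label{eq:telescope}
e^{\lambda\phi}\Big(gXb-\sum_{k=0}^{\ell-1}\lambda^{-k-1}(\dv F_k)H-\lambda^{-\ell}F_\ell\Big)
\end{equation}
is divergence-free. Only the last term is not yet expressed through the $X_j$. By the type assumption, $F_\ell=\sum_F(R_Fg)F$, where $F$ ranges over the brackets of length at most $\ell$. The $R_F$ are differential operators of order at most $\ell$, with coefficients supported in $\supp b$. In \eqref{eq:telescope}, replace each $e^{\lambda\phi}(R_Fg)F$ by $XK_F(e^{\lambda\phi}R_Fg)$, which has the same divergence. The operator $e^{-\lambda\phi}K_Fe^{\lambda\phi}$ is a polynomial in $\lambda$ of degree at most $\ell-1$, so the new terms involve only the powers $\lambda^{-1},\dots,\lambda^{-\ell}$.
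\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We must write $I=\sum_ku_ku_k^\top$ with $\dv(Xu_k)=0$. As in \citet{nash1956}, one group of terms gives an approximate solution and another corrects the error. Imaginary values of $\lambda$ supply the first group, and real values supply the second.

\emph{Step 1: rank-one decomposition.} Let $m'=m(m+1)/2$. Fix vectors $v_1,\dots,v_{m'}\in\R^m$ such that the matrices $v_\alpha v_\alpha^\top$ form a basis of the symmetric matrices and sum to $I$. At any point of $M$, the rank assumption provides functions $\phi_\alpha$ for which $\zeta_\alpha=(X_j\phi_\alpha)_j$ is nonzero and orthogonal to $v_\alpha$. Projecting $v_\alpha$ onto $\zeta_\alpha^\perp$ and rescaling, we obtain smooth fields $v_\alpha\perp\zeta_\alpha$ near this point, with the same two properties.

Using a fine triangulation, refine these neighbourhoods to a locally finite cover by relatively compact open sets, which splits into $n+1$ families of pairwise disjoint sets. Multiply the $v_\alpha$ by the members of a subordinate partition $\sum\chi^2=1$, and merge the sets within each family. This produces $r=(n+1)m'$ triples $(U_i,\phi_i,b_i)$ as in Lemma \ref{lem:wave}, with operators $P_{i,\lambda}$. Cutting off the dual bases away from $\supp b_i$, we also obtain smooth fields of linear functionals $\pi_i$ on $M$ such that
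\begin{equation}\label{eq:decomp}
\sum_{i=1}^rb_ib_i^\top=I,\qquad\sum_{i=1}^r\pi_i(S)\,b_ib_i^\top=S\quad\text{for all symmetric }S.
\end{equation}

\emph{Step 2: extrapolation in the frequency.} Write $u\odot v=\frac12(uv^\top+vu^\top)$. The product $(P_{i,-\lambda}1)\odot(P_{i,\lambda}g)$ is a polynomial in $\lambda^{-1}$ of degree at most $2\ell$, with constant term $g\,b_ib_i^\top$. Let $\lambda$ range over $\{\pm1,\dots,\pm(\ell+1)\}$. By Lagrange interpolation, there are real weights $w_\lambda$ with $\sum_\lambda w_\lambda\lambda^{-k}=\delta_{k0}$ for $0\le k\le2\ell$. By \eqref{eq:decomp}, every symmetric matrix field $S$ satisfies
\begin{equation}\label{eq:extrap}
S=\sum_{i,\lambda}w_\lambda\,(P_{i,-\lambda}1)\odot\big(P_{i,\lambda}\pi_i(S)\big).
\end{equation}
Let $e=(2\ell+2)r$. For $g=(g_{i,\lambda}):M\to\R^e$, put $Pg=\sum_{i,\lambda}P_{i,\lambda}g_{i,\lambda}$, so that $\dv(XPg)=0$. Define $\mathcal T_g\dot g=Pg\odot P\dot g$. Then \eqref{eq:extrap} has the form
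\begin{equation}\label{eq:identity}
\sum_{\gamma=1}^e\mathcal T_{a_\gamma}(\mathcal M_\gamma S)=S,
\end{equation}
where the $a_\gamma$ are the constant basis vectors of $\R^e$ and the $\mathcal M_\gamma$ are operators of order zero.

\emph{Step 3: inverting the linearization.} For a tuple $\mathbf g=(g_1,\dots,g_{N_0})$ of maps $M\to\R^e$, let
\[
\mathcal D(\mathbf g)=\sum_kPg_k(Pg_k)^\top.
\]
The linearization of $\mathcal D$ is $\dot{\mathbf g}\mapsto2\sum_k\mathcal T_{g_k}\dot g_k$. Call $\mathbf g$ \emph{free} if, at every point, the $4\ell$-jets of the $g_k$ span the space of all $4\ell$-jets of maps into $\R^e$. This is an open condition on the jet of $\mathbf g$. For free $\mathbf g$, let $c_{\gamma k}(z)$ be the solution of least Euclidean norm to
\[
j^{4\ell}a_\gamma(z)=\sum_kc_{\gamma k}(z)\,j^{4\ell}g_k(z).
\]
It is a smooth function of the jet of $\mathbf g$. The formal adjoint of $\mathcal T_g$ is $\mathcal T_g^*S=P^*(S\,Pg)$. Since $P$ has order at most $2\ell$, the value of this expression at $z$ depends on $g$ only through $j^{4\ell}g(z)$, and does so linearly. Hence $\mathcal T_{a_\gamma}^*S=\sum_kc_{\gamma k}\mathcal T_{g_k}^*S$. Taking adjoints again gives $\mathcal T_{a_\gamma}\dot g=\sum_k\mathcal T_{g_k}(c_{\gamma k}\dot g)$. By \eqref{eq:identity},
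\[
\dot g_k=\tfrac12\sum_\gamma c_{\gamma k}\,\mathcal M_\gamma S
\]
is a right inverse of the linearization. Thus Theorem \ref{thm:ift} applies to $\mathcal D$ on the set of free tuples.

\emph{Step 4: conclusion.} Embed $M$ in $\R^{2n+1}$. The products of the $a_\gamma$ with the monomials of degree at most $4\ell$ form a free tuple, whose size $N_0$ depends only on $n$, $m$ and $\ell$. Multiplication by a positive function acts invertibly on jets, and so preserves freeness. Taking this function small enough in the fine topology, we obtain a free $\mathbf g$ with $\pi_i(\mathcal D(\mathbf g))<1$ for all $i$. By \eqref{eq:decomp},
\[
I-\mathcal D(\mathbf g)=\sum_i\varrho_i^2\,b_ib_i^\top,\qquad\varrho_i=\big(1-\pi_i(\mathcal D(\mathbf g))\big)^{1/2}.
\]
Let $u_i=P_{i,\lambda}\varrho_i$, where $\lambda$ is now purely imaginary and is chosen separately on each of the relatively compact pieces of $U_i$. The exponentials cancel in $u_i\bar u_i^\top$. Hence, on each piece and in every $C^k$ norm,
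\[
\re u_i(\re u_i)^\top+\im u_i(\im u_i)^\top=\re(u_i\bar u_i^\top)=\varrho_i^2\,b_ib_i^\top+O(|\lambda|^{-1}).
\]
If the frequencies are large enough, then $I-\sum_i\re(u_i\bar u_i^\top)$ lies in any prescribed fine neighbourhood of $\mathcal D(\mathbf g)$. By Theorem \ref{thm:ift}, it equals $\mathcal D(\tilde{\mathbf g})$ for some smooth $\tilde{\mathbf g}$. Take as columns of $Q$ the $N=N_0+2r$ maps $P\tilde g_k$, $\re u_i$ and $\im u_i$. Finally, $QQ^\top=I$ gives $\sum_jX_j^*X_j=\sum_kV_k^*V_k$, and $V_k^*=-V_k$.
\end{proof}

Returning to \eqref{eq:sde}, we find that one realization removes both the Monte Carlo error and the Wong--Zakai error from the density.

\begin{corollary}\label{cor:exact}
Suppose that $\sigma$ has rank at least two everywhere and that its columns have finite type. Then \eqref{eq:sde} has a realization $V$ with the following properties.
\begin{enumerate}
\item For every $x$, $p_T(x\mid B)=p_T(x)$ almost surely.
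\item Let $w:[0,T]\to\R^N$ be any piecewise $C^1$ path, and let $v=V_0+V\dot w$. The ODE $\dot z_t=v(t,z_t)$ has a solution on $[0,T]$ for almost every $z_0$. If $z_0\sim p_0$, then $z_t\sim p_t$ for all $t$, and
\[
\log p_T(z_T)=\log p_0(z_0)-\int_0^T\nabla\cdot v(t,z_t)\,\dd t.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:exact} on $\mathbb I\times\R^d$, with the density $p\,\dd t\,\dd x$, to obtain $V$ with $\dv_pV=0$. Then $L=A=0$, and the first claim follows from \eqref{eq:tilt}. By \eqref{eq:fp}, $\partial_tp+\nabla\cdot(pv)=0$ for every $w$, which gives the displayed identity along every solution. Since $V$ is bounded and $V_0=\mu-\frac1{2p}\nabla\cdot(pa)$, the bounds in \S\ref{sec:snf} give $\int_0^T\!\int|v|\,p_t\,\dd x\,\dd t<\infty$. For a locally Lipschitz field with this integrability, a weakly continuous curve of probability measures that solves the continuity equation is the pushforward of its initial value by the characteristics, almost all of which exist on $[0,T]$ \citep[Proposition 8.1.8]{ambrosio2008}.
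\end{proof}

The choice $w=0$ recovers the probability flow ODE of \citet{song2021}. If the coefficients do not depend on time and $p_0$ is invariant, we can apply Theorem \ref{thm:exact} on $\R^d$ instead. Piecewise linear Wong--Zakai approximation then gives a Markov chain that preserves $p_0$ exactly at every step size, with no rejection step.

\section{Examples}\label{sec:examples}

\subsection{A closed form for additive noise}
Let $\sigma=I$, and let $d\ge6$ be even. Split $\R^d$ into $d/2$ coordinate planes, indexed cyclically. Let $J_\alpha$ be the generator of rotations of the $\alpha$-th plane, and let $e_\alpha$ be a unit vector in the next plane. Given a smooth vector field $u(t,x)$, with $u$ and $\nabla u$ of polynomial growth, define
\[
Q_\lambda=e^{\Xi/\lambda}R,\qquad R=\exp\Big(\lambda\sum_\alpha(e_\alpha\cdot x)J_\alpha\Big),\qquad\Xi=\sum_\alpha\big(e_\alpha u^\top J_\alpha+J_\alpha ue_\alpha^\top\big).
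\]
We have $e_\alpha^\top J_\alpha=0$. Since there are at least three planes, we also have $e_\alpha^\top\Xi J_\alpha=u^\top J_\alpha^2$. Therefore, locally uniformly,
\[
(\dv_pQ_\lambda)R^\top=\dv_pe^{\Xi/\lambda}+\lambda\sum_\alpha e_\alpha^\top e^{\Xi/\lambda}J_\alpha=(\nabla\log p-u)^\top+O(\lambda^{-1}).
\]
By \eqref{eq:info} and dominated convergence (or Fatou's lemma, if the limit is infinite),
\[
\lim_{\lambda\to\infty}\cI=\frac12\int_0^T\!\!\int|\nabla\log p_t-u|^2\,p_t\,\dd x\,\dd t.
\]
Thus $u$ may be taken to be a neural network, and in the high-frequency limit, training it with the usual VI loss is score matching.

\subsection{Two Brownian motions are not enough}
For additive noise $\sigma=I$ in dimension $d\ge3$, Theorem \ref{thm:main} makes every gap arbitrarily small. In the plane, the situation is quite different.

\begin{proposition}
Let $d=m=2$ and $\sigma=I$. No rotation gives a smaller value of $\cI$ than $Q=I$, and the infimum of $\int\Delta(x)\,p_T(x)\,\dd x$ over all rotations is positive.
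\end{proposition}

\begin{proof}
A rotation is given by a smooth angle $\theta(t,x)$. The field $F=Qf^\top$ has $|F|=|f|$ and equals $\nabla\log p+(\partial_2\theta,-\partial_1\theta)$. Hence, for compactly supported Lipschitz functions $\varphi$,
\begin{equation}\label{eq:plane}
\int F\cdot\nabla\varphi\,\dd x=\int\nabla\log p_t\cdot\nabla\varphi\,\dd x.
\end{equation}
Since $p_t$ is Lipschitz and integrable, it vanishes at infinity, and we may take $\varphi=(p_t-c)_+$ for $c>0$. Applying the Cauchy--Schwarz inequality and letting $c\to0$ gives $\int|f|^2p_t\ge\int|\nabla\log p_t|^2p_t$. By \eqref{eq:info}, this is the first claim.

Suppose that $\int\Delta(x)\,p_T(x)\,\dd x\to0$ along a sequence of rotations. Jensen's inequality, \eqref{eq:tilt} and H\"older's inequality give
\[
e^{-\Delta(x)/2}\le\E\sqrt{\rho(x)}=\E_xe^{-L/2-A/4}\le\big(\E_xe^{-3L/4-9A/32}\big)^{2/3}\big(\E_xe^{-3A/16}\big)^{1/3},
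\]
and the first factor on the right is at most one. Define
\[
h(t,x)=\E\Big[\exp\Big(-\frac3{16}\int_t^T|f(s,Z_s)|^2\,\dd s\Big)\,\Big|\,Z_t=x\Big]\in[0,1].
\]
By the time reversal in Lemma \ref{lem:girsanov}, $\E h(0,Z_0)\ge\int e^{-3\Delta(x)/2}p_T(x)\,\dd x\to1$. By parabolic regularity, $h$ is a smooth solution of its Feynman--Kac equation for $t<T$. Thus $h(t,Z_t)$ is a submartingale, and It\^o's formula for its square gives
\[
\int_0^T\!\!\int\Big(|\nabla h|^2+\frac38|f|^2h^2\Big)p_t\,\dd x\,\dd t\le1-\E h(0,Z_0)^2\to0.
\]
It follows that $h\to1$, $\nabla h\to0$ and $hF\to0$ in $L^2_{\mathrm{loc}}$. Use $\varphi h^2$ as the test function in \eqref{eq:plane}, with $\varphi\in C_c^\infty((0,T)\times\R^2)$, and integrate in time. The left side tends to zero, so $\iint\nabla\log p\cdot\nabla\varphi=0$. Hence $\log p_t$ is harmonic, and $p_t$ is a positive subharmonic function. This contradicts its integrability.
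\end{proof}

Rank one is also an obstruction, for any number of Brownian motions. On an open set where $a=XX^\top$ for a nonvanishing vector field $X$, every realization has the form $V=Xq^\top$ with $|q|=1$. The two terms of $\dv_pV=(\dv_pX)q^\top+(X\cdot\nabla)q^\top$ are orthogonal, so $|\dv_pV|\ge|\dv_pX|$ on this set. By \eqref{eq:info}, $\cI$ is bounded away from zero unless $\dv_pX$ already vanishes there for $t\in[0,T]$.

\subsection{A smooth model with no exact realization}
Finally, we show that the finite type assumption cannot be dropped. Let $d\ge3$, $r=|x|$ and $r_j=1+2^{-j}$. Choose smooth one-forms $\alpha_j$ on the unit sphere that are dense among the continuous one-forms, and pull them back to $\R^d\setminus\{0\}$. Choose bump functions $\psi_j$ with disjoint supports in $(1,2)$ and $\psi_j(r_j)\ne0$, so small that $\alpha=\sum_j\psi_j(r)\alpha_j$ is smooth. Let $\mathbf n$ be the unit normal to $\ker(\dd r-\alpha)$, and set
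\[
\sigma=I-\chi(r)\,\mathbf n\mathbf n^\top,
\]
where $\chi\in C_c^\infty(0,\infty)$ equals one on $[1,2]$. This coefficient has rank at least $d-1$, so Theorem \ref{thm:main} applies to it, for any admissible $\mu$ and $p_0$.

Suppose that a column $F$ of some realization satisfies $\dv_pF=0$ at a time $t$. On the shell $1\le r\le2$, we have $\dd r(F)=\alpha(F)$. The flux of $p_tF$ through the sphere of radius $r_j$ vanishes, so $\int_{|x|=r_j}\alpha_j(F)\,p_t=0$ for every $j$. Passing to limits along subsequences, we find that $\int_{|x|=1}\beta(F)\,p_t=0$ for every continuous one-form $\beta$ on the unit sphere. As $F$ is tangent to that sphere, it vanishes there. Since $a\ne0$ on the sphere, this cannot happen for every column. Hence $\cI$ has infimum zero, but is positive for every realization.

\section{Conclusion}
We have shown that noise in a normalizing flow need not cost accuracy in the likelihood. With three Brownian motions and noise of rank two, the training bound of \citet{hodgkinson2020} becomes tight once the orientation of the noise is trained along with the model. For noise of finite type, additional Brownian motions allow a single path to return the likelihood exactly. The price is oscillation in the diffusion coefficient, which numerical solvers must resolve. We have not quantified this cost, nor determined the least number of Brownian motions needed for exactness, and both questions matter for implementation.

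\end{document}
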